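# Learning Scoring Systems Without a Bound on the Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A scoring system cuts each variable into bins and adds up one weight per variable. Existing guarantees for learning bins and weights together deteriorate with the size of the best weights, which can be exponential in the number of bins. We determine when this dependence can be removed.

We give a polynomial-time algorithm that competes with every scoring system with $k$ thresholds, whatever its weights. Its only assumption is a bound $\kappa$ on the $\chi^2$-dependence between pairs of variables, and it returns a scoring system whose size is nearly linear in $\kappa$. We then prove that this exponent is optimal unless NP = RP. Under the same hypothesis, scoring systems cannot be learned distribution-free by scoring systems of any polynomial size, even with three variables and noiseless labels.

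## 1 Introduction

A scoring system is a table from which a prediction is read by addition. The clinical score DiaRem [22], for example, awards points according to a patient's age bracket, glycated hemoglobin bracket and medication, and compares the total with a cut-off. If the brackets are given, fitting real-valued points is a convex problem. The difficulty is to find brackets and points together.

Sokolovska, Chevaleyre and Zucker [21] posed this problem and proposed Fully Corrective Binning. Their bound on its excess risk after $T$ steps is proportional to the squared norm of the reference model divided by $T$. Such a bound does not show that small tables are learnable, because a table with $k$ thresholds may need weights as large as $2^{\Omega(k\log k)}$ [14]. Even a list of rules in which each overrides the next can need exponential weights.

In this paper we ask whether having few thresholds is enough. Table 1 summarizes the answer. It is enough whenever no two variables are too strongly dependent, and dependence among three or more variables may then be arbitrary. Without such a condition, the problem is intractable.

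| Assumption | Thresholds in a model found in polynomial time | Source |
|---|---|---|
| Norm at most $K$ | $pK/\varepsilon$ | standard, Section 3.5 |
| Pairwise dependence at most $K$, any norm | $K\cdot\mathrm{poly}(p,k,1/\varepsilon,\log K)$ | Theorem 3 |
| Both at most $K$, three variables, no noise | $K^{1-\delta}\,\mathrm{poly}(k,1/\varepsilon)$ implies NP = RP | Theorem 4 |

Table 1: Competing with $k$ thresholds on $p$ variables, to accuracy $\varepsilon$.

Section 2 reviews earlier work. Section 3 states both theorems and analyses the algorithm. Section 4 constructs the hard instances, and Section 5 concludes.

## 2 Related Work

SLIM [24] learns integer weights on given features by integer programming, and exact problems of this kind are NP-hard [9]. Thresholds can be learned by total variation penalties [1], greedy splitting [21], or boosting [2, 12]. The analyses of such methods rely on a norm, a margin or a conditioning assumption.

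General sparse optimization can replace the norm by a restricted condition number [5, 19], and the resulting bound is optimal under the Small-Set Expansion Hypothesis [16]. For threshold features this number is unbounded even with one uniform variable, since nearby thresholds give almost identical features. Under product distributions, polynomial regression [6] avoids the norm and is agnostic for the 0-1 loss. However, it takes time $p^{\mathrm{poly}(1/\varepsilon)}$ and does not return a scoring system. To our knowledge, Theorem 3 is new even for independent variables.

Our algorithm borrows outlier removal from [7] and rescaling by doubling from [10]. The use of hinge-loss optimality to control a second moment on poorly fitted examples also appears in [11], for halfspaces on the hypercube. The new ingredient is a spectral test for the few bins inside which an unknown threshold can do harm.

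Classical hardness results for linear classifiers [3, 4] concern noisy labels or sparsity, with a growing number of variables. They do not exclude learning a noiseless table with polynomially more bins. Our reduction uses local distributions in the style of [20], lossless expanders [13, 8], and the passage from optimization to learning of [18]. Hashing and dispersers were used earlier to create approximation gaps in [17, 23].

## 3 Learning Scoring Systems

### 3.1 Preliminaries

Examples $(X,Y)\in\mathbb R^p\times\{-1,1\}$, with $p\ge2$, follow a distribution $\mathcal D$. We write $[N]=\{1,\dots,N\}$, $z_+=\max(z,0)$ and $z_-=\max(-z,0)$. Products of vectors are coordinatewise, and vector norms are Euclidean unless marked otherwise.

**Definition 1.** (Scoring system). For $k\ge 1$, the class $\mathcal F_k$ of scoring systems with at most $k$ thresholds consists of the functions
$$f(x)=\theta_0+\sum_{t=1}^k\theta_t\,\mathbb 1\{x_{j_t}\in J_t\},$$
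where each $J_t$ is an open or closed half-line. The system predicts $+1$ exactly when $f(x)>0$. Its norm is $\|f\|=\sum_{t=0}^k|\theta_t|$.

A loss $\ell$ is *admissible* if it is convex, nonincreasing and 1-Lipschitz, with $\ell(0)\le1$, $\ell(z)\ge z_-$, and $\ell(z)\le1/z$ for $z>0$. The hinge loss $(1-z)_+$ and the logistic loss $\ln(1+e^{-z})$ are admissible. The risk and the risk clipped at $C\ge1$ are
$$R(f)=\mathbb E\,\ell(Yf(X)),\qquad R_C(f)=\mathbb E\min\{C,\ell(Yf(X))\}.$$
Hats denote their empirical versions.

**Definition 2.** (Pairwise dependence). Let $\mu_j$ be the law of the $j$-th variable and $\mu_{jj'}$ the law of a pair. Set
$$\kappa(\mathcal D)=\max_{j\ne j'}\int\Big(\frac{d\mu_{jj'}}{d(\mu_j\otimes\mu_{j'})}\Big)^2d(\mu_j\otimes\mu_{j'}),$$
with the value $\infty$ if one of the densities does not exist.

This quantity is bounded in many familiar cases.

- Pairwise independent variables have $\kappa=1$.
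- Gaussian variables with correlations in $[-r,r]$ have $\kappa\le1/(1-r^2)$, even if the covariance matrix is singular.
- Variables with at most $M$ values each have $\kappa\le M$.
- Arbitrary variables in $[-\Omega,\Omega]$, perturbed by independent uniform noise on $[-s,s]$, have $\kappa\le1+\Omega/s$.

### 3.2 Problem Statement

We want a scoring system that is nearly as good as the best member of $\mathcal F_k$. Expectations below are over the sample and the learner's random choices.

**Theorem 3.** *Let $\ell$ be the hinge or the logistic loss. There is an algorithm which, given $k,\kappa,C,\varepsilon$ and examples from any $\mathcal D$ with $\kappa(\mathcal D)\le\kappa$, runs in time $\mathrm{poly}(p,k,\kappa,C,1/\varepsilon)$ and returns a scoring system $g$ with at most $\kappa\cdot\mathrm{poly}(p,k,C,1/\varepsilon,\log\kappa)$ thresholds such that*
$$\mathbb E\,R_C(g)\le\inf_{f\in\mathcal F_k}R(f)+\varepsilon. \tag{3.1}$$

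The algorithm accesses the variables only through comparisons, and nothing is assumed about the labels. Two special cases are worth stating.

*Noiseless labels.* If some $f\in\mathcal F_k$ classifies perfectly, shifting and rescaling it gives zero hinge risk. With $C=1$, the expected classification error of $g$ is at most $\varepsilon$.

*The logistic model of [21].* Suppose that the log-odds of $Y=1$ belong to $\mathcal F_k$. Take $C=\max\{1,\ln(1/\varepsilon)\}$ and truncate $g$ to $[-C,C]$. The truncated score has risk at most $R_C(g)+\varepsilon$. By Pinsker's inequality, its predicted probabilities have expected squared error at most $\varepsilon$.

**Theorem 4.** *Fix $\delta\in(0,1)$ and $c\ge1$. Consider distributions on $\mathbb R^3\times\{-1,1\}$ with $\kappa(\mathcal D)\le K$ for which some $f\in\mathcal F_k$, with integer weights and $\|f\|\le K$, satisfies $Yf(X)\ge1$ almost surely. Suppose that a randomized learner runs in time $\mathrm{poly}(k,K,1/\varepsilon)$ and, on every such distribution, returns a scoring system with at most $K^{1-\delta}(k/\varepsilon)^c$ thresholds and expected error at most $\varepsilon$. Then* NP = RP.

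### 3.3 Relation to Learning with Noise

Take $N$ examples with no ties in any variable, and cut each variable into $m$ consecutive bins of $N/m$ examples. We regard bins as subsets of $[N]$. Their indicators span a space $\mathcal V\subseteq\mathbb R^N$ of binned scoring systems.

Every $f\in\mathcal F_k$ agrees with a member of $\mathcal V$ outside the at most $k$ bins that its thresholds cut. Binning therefore gives a linear problem in dimension $pm$, with a fraction $k/m$ of corrupted examples. Generic methods [15] tolerate a fraction of order $\varepsilon/(pm)$, up to logarithms. For every polynomial $m$, the corruption exceeds this by a factor of about $kp/\varepsilon$. We overcome that factor when the *overlap*
$$\zeta=\max_{j\ne j'}\ m\sum_{a\text{ bin of }j}\ \sum_{b\text{ bin of }j'}\Big(\frac{|a\cap b|}{N}\Big)^2$$
is small. By Cauchy–Schwarz, $\zeta\ge1/m$.

Let $1/\varepsilon\ge2$ be an integer, and set
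$$H=\big\lceil\log_2\big((k+2)!\,(N+1/\varepsilon)\big)\big\rceil,\qquad \eta=\frac{\varepsilon^5}{34pH},\qquad \sigma=\frac{\eta^2}{2k^2},$$
$$\tau=\frac{\varepsilon}{8pH},\qquad \rho=\frac{\varepsilon\sigma}{48kp^3},\qquad \zeta_0=\frac{\varepsilon\rho\tau}{4p^2}=\Theta\Big(\frac{\varepsilon^{13}}{p^8k^3H^3}\Big).$$

The algorithm maintains a scale $w_i\in\{2^{-H},\dots,\frac12,1\}$ for each example. For $A\subseteq[N]$, put $V_A=\{w\mathbb 1_AP:P\in\mathcal V\}$. For a bin $a$ that meets $A$, let $u_a$ be the unit vector proportional to $w\mathbb 1_{a\cap A}$. Let $\Pi_a$ be the orthogonal projection onto the vectors supported in $a\cap A$ and orthogonal to $u_a$. The *instability* of $a$ is
$$s_a=\max\{\|\Pi_av\|^2:\ v\in V_A,\ \|v\|\le1\},$$
and $s_a=0$ if $a$ misses $A$. It measures how much of a binned score's variation can be concentrated inside $a$.

**Lemma 5.** (Few bins are unstable). *If $\|u_b\mathbb 1_a\|^2\le\rho$ for all distinct bins $a,b$ that meet $A$, then $\sum_as_a\le6p^3\rho m$.*

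*Proof.* Each example lies in $p$ bins. Hence every unit vector $\psi$ supported in $a\cap A$ satisfies
$$\sum_{b\ne a}\langle\psi,u_b\rangle^2\le\sum_{b\neq a}\|\psi\mathbb 1_b\|^2\|u_b\mathbb 1_a\|^2\le p\rho. \tag{3.2}$$
Let $U$ be the matrix with columns $u_a$, whose range is $V_A$. Taking $\psi=u_a$ and summing gives $\|U^\top U-I\|_F^2\le p^2\rho m$. So at most $4p^2\rho m$ eigenvalues of $U^\top U$ are below $1/2$. The singular value decomposition then gives an orthogonal splitting $V_A=V_0\oplus V_1$ with
$$\dim V_0\le4p^2\rho m,\qquad \Pi_{V_1}\preceq2UU^\top.$$

If $s_a>0$, there is a unit vector $\psi_a$ in the range of $\Pi_a$ with $s_a=\|\Pi_{V_A}\psi_a\|^2$. Since $\psi_a\perp u_a$, inequality (3.2) yields $s_a\le2p\rho+\|\Pi_{V_0}\psi_a\|^2$. The vectors $\psi_a$ for the bins of one variable are orthonormal, so their instabilities sum to at most $2p\rho m+\dim V_0$. Summing over the variables finishes the proof. □

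The procedure Screen$(w)$ starts from $A=[N]$ and deletes examples as follows.

1. Delete every intersection $a\cap b$ of distinct bins with $|a\cap b|>\rho\tau N/m$.
2. Make $k+1$ passes, each consisting of two steps.
   - (a) While some set $\{i\in a\cap A:w_i=2^{-t}\}$ is nonempty and has fewer than $\tau N/m$ elements, delete it.
   - (b) Compute all instabilities, and delete every bin with $s_a>\sigma$.
3. Delete simultaneously all $i$ for which the diagonal entry $(\Pi_{V_A})_{ii}$ exceeds $4pm/(\varepsilon N)$. Return $A$.

All the projections are rational matrices, and $s_a\le\sigma$ is a test of positive semidefiniteness. The procedure therefore takes polynomial time.

**Lemma 6.** (Screening). *Let $\zeta\le\zeta_0$ and $A=\mathrm{Screen}(w)$. Then $|A|\ge(1-\varepsilon)N$. Moreover, let $B$ be a union of at most $k$ bins, let $P\in\mathcal V$, and define $\phi\ge0$ by*
$$\phi^2=\frac1{mN}\sum_{i\notin B}w_i^2P_i^2. \tag{3.3}$$
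*There is a $Q\in\mathcal V$, equal to $P$ outside $B$, such that*
$$\sum_{i\in A\cap B}w_i|Q_i|\le N\eta\phi,\qquad \max_{i\in A}w_i|Q_i|\le m\phi\sqrt{8p/\varepsilon}. \tag{3.4}$$

*Proof.* We bound each of the four kinds of deletion by $\varepsilon N/4$.

Step 1 deletes at most $p^2\zeta N/(\rho\tau)$ examples, by the definition of $\zeta$. Step 2(a) treats each pair of a bin and a scale at most once over all passes, so it deletes at most $p(H+1)\tau N$.

After step 2(a), every remaining bin has at least $\tau N/m$ examples at its largest scale. It shares at most $\rho\tau N/m$ remaining examples with any other bin. Thus Lemma 5 applies, and step 2(b) deletes at most $(k+1)6p^3\rho N/\sigma$ examples in total. Finally, $\Pi_{V_A}$ has trace at most $pm$, which bounds step 3.

A bin can be deleted in step 2(b) only once. So in one of the $k+1$ passes, all the bins forming $B$ have instability at most $\sigma$. Let $A^*\supseteq A$ be the set on which the instabilities were computed in that pass.

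Let $v$ be the component of $w\mathbb 1_{A^*}P$ orthogonal to the vectors $u_a$ of these bins. Then $v=w\mathbb 1_{A^*}Q$, where $Q-P$ is a combination of their indicators. For each of these bins $v\mathbb 1_a=\Pi_av$, and therefore
$$\|v\mathbb 1_B\|^2\le k\sigma\|v\|^2.$$
Since $k\sigma\le1/2$, we obtain $\|v\|^2\le2\|v\mathbb 1_{B^c}\|^2\le2mN\phi^2$.

As $|B|\le kN/m$, Cauchy–Schwarz gives $\|v\mathbb 1_B\|_1\le Nk\sqrt{2\sigma}\,\phi=N\eta\phi$. This is the first inequality. For the second, let $A'\subseteq A^*$ be the set that enters step 3. Then $v\mathbb 1_{A'}\in V_{A'}$, so every surviving $i$ has $v_i^2\le4pm\|v\|^2/(\varepsilon N)$. □

### 3.4 Continuous Scoring Models

Algorithm 1 first asks for a very large margin on every example, and halves this demand wherever it is not met. Once an example reaches scale 1, it is charged its true loss. Formally,
$$\ell_i(z)=\begin{cases}\ell(z)&\text{if }w_i=1,\\ \varepsilon(1-\varepsilon w_iz)_+&\text{if }w_i<1.\end{cases}$$
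Each $\ell_i$ is convex, nonincreasing and $w_i$-Lipschitz. It satisfies $\ell_i(0)\le1$ and $\ell_i\le\ell+\varepsilon$.

> **Algorithm 1. Screened Binning**
>
> Form $m$ bins per variable and set $w_i=2^{-H}$ for all $i$. Repeat:
>
> 1. Set $A=\mathrm{Screen}(w)$.
> 2. Find $g\in\mathcal V$ minimizing $\sum_{i\in A}\ell_i(Y_ig_i)$.
> 3. Set $E=\{i\in A:\ w_i<1,\ w_iY_ig_i<1/\varepsilon\}$.
> 4. If $|E|\le\varepsilon N$, return $g$. Otherwise double $w_i$ for every $i\in E$.

There can be at most $HN$ doublings, so the algorithm stops within $2H/\varepsilon$ rounds. For a piecewise linear loss with rational coefficients, step 2 is a linear program.

**Proposition 7.** *Let $\ell$ be admissible and piecewise linear. On any data set with $\zeta\le\zeta_0$, the last round has $|A\setminus E|\ge(1-2\varepsilon)N$ and*
$$\frac1N\sum_{i\in A\setminus E}\ell(Y_ig_i)\le\hat R(f)+5\varepsilon\qquad\text{for every }f\in\mathcal F_k.$$

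*Proof.* The size bound follows from Lemma 6 and the stopping rule. Since $\hat R(0)\le1$, we may assume $\hat R(f)\le1$. Then $\sum_i(Y_if(X_i))_-\le N$.

*A reference vector.* Keep the thresholds of $f$, and consider the following inequalities in the $k+1$ weights of $f'$:
$$Y_if'(X_i)\ge\min\{Y_if(X_i),1/\varepsilon\},\qquad i\in[N].$$
They are feasible, with coefficients in $\{0,\pm1\}$ and right-hand sides in $[-N,1/\varepsilon]$. Some solution is obtained by setting certain weights to zero and solving a nonsingular square subsystem. By Cramer's rule its weights are at most $(k+1)!(N+1/\varepsilon)$ in absolute value. For this solution,
$$|f'|\le2^H,\qquad \hat R(f')\le\hat R(f)+\varepsilon,\qquad\sum_i(Y_if'(X_i))_-\le N.$$
Let $B$ be the union of the bins cut by the thresholds of $f'$. Moving these thresholds to the ends of their bins gives $P\in\mathcal V$ equal to $f'$ outside $B$.

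*The potential grows slowly.* Let $\phi_t$ be the quantity (3.3) in round $t$, and put $\Lambda=17p/\varepsilon^3$. We show by induction that $\phi_t\le t\Lambda$. Since $t\le2H/\varepsilon$, this gives
$$\eta\phi_t\le\varepsilon. \tag{3.5}$$
Initially $\phi_1\le1$. Assume the bound in a round $t$ that is not the last, and let $Q$ be the vector that Lemma 6 supplies in this round.

The objective has a nonnegative one-sided derivative at $g$ in the direction $Q$. For $i\in E$, the function $\ell_i$ has slope exactly $-\varepsilon^2w_i$ near $Y_ig_i$. Hence
$$0\le\sum_{i\in A}w_i(Y_iQ_i)_--\varepsilon^2\sum_{i\in E}w_i(Y_iQ_i)_+.$$
Splitting the first sum according to membership in $B$ bounds it by $N+N\eta\phi_t\le2N$. It follows that $\sum_{i\in E}w_i|Q_i|\le4N/\varepsilon^2$. The second inequality of (3.4) now gives
$$\phi_{t+1}^2-\phi_t^2=\frac3{mN}\sum_{i\in E\setminus B}w_i^2Q_i^2\le\frac{12\sqrt{8p/\varepsilon}}{\varepsilon^2}\,\phi_t\le2\Lambda\phi_t.$$
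Thus $\phi_{t+1}\le\phi_t+\Lambda$, which completes the induction. The number of bins $m$ has cancelled in this estimate.

*The last round.* Compare $g$ with the vector $Q$ of this round. Outside $B$ use $\ell_i\le\ell+\varepsilon$, and inside $B$ use $\ell_i(Y_iQ_i)\le1+w_i|Q_i|$. By (3.4), (3.5) and $k/m\le k\zeta_0\le\varepsilon$,
$$\frac1N\sum_{i\in A}\ell_i(Y_ig_i)\le\hat R(f')+\varepsilon+\frac km+\varepsilon\le\hat R(f)+4\varepsilon.$$
For $i\in A\setminus E$, either $\ell_i=\ell$, or $Y_ig_i\ge1/\varepsilon$ and so $\ell(Y_ig_i)\le\varepsilon$. The proposition follows. □

The hypothesis $\zeta\le\zeta_0$ can be checked on the data, without the labels.

*Proof of Theorem 3.* We prove an excess risk of $O(C\varepsilon)$, after which $\varepsilon$ is rescaled. For the logistic loss, run the algorithm with the maximum of $0$, $-z$ and polynomially many rational lines lying just below tangents of $\ell$. This piecewise linear loss is admissible and can be chosen between $\ell-\varepsilon$ and $\ell$.

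To break ties, replace each variable $X_j$ by $(X_j,\xi_j)$ in lexicographic order, with independent uniform $\xi_j$ drawn afresh for every example. This changes neither $\kappa(\mathcal D)$ nor the risk of any $f\in\mathcal F_k$. Take $N=m^6$, where $m$ is least with $10\kappa/m\le\zeta_0$. Then $m\le\kappa\cdot\mathrm{poly}(p,k,1/\varepsilon,\log\kappa)$ and $m\ge p^2/\varepsilon$. Extend the bins to intervals that partition each axis.

By the VC inequality and Markov's inequality, except with probability $O(p^2/m)=O(\varepsilon)$, every rectangle in every pair of variables has empirical mass within $m^{-2}$ of its true mass. On this event each bin has true mass at most $2/m$. Cauchy–Schwarz on each rectangle then gives $\sum_{a,b}\mu_{jj'}(a\times b)^2\le4\kappa/m^2$. Therefore
$$\zeta\le m\big(8\kappa/m^2+2m^2\cdot m^{-4}\big)\le10\kappa/m\le\zeta_0.$$
Proposition 7 applies on this event, and $\hat R_C(g)\le C$ always. So $\mathbb E\hat R_C(g)\le R(f)+O(C\varepsilon)$ for every $f\in\mathcal F_k$.

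As $t$ and the systems $g$ with $m$ bins per variable vary, the sets $\{\ell(yg(x))>t\}$ induce $N^{O(pm)}$ patterns on $2N$ points. Integrating the VC inequality over $t\in[0,C]$ gives
$$\mathbb E\sup_g|R_C(g)-\hat R_C(g)|=O\big(C\sqrt{pm\log N/N}\big)=O(C\varepsilon).$$

Finally, draw one fresh vector $\xi$ and return $x\mapsto g(x,\xi)$. This is an ordinary scoring system with fewer than $pm$ thresholds, and its expected clipped risk is that of $g$. □

### 3.5 Discrete Scoring Systems

Rounding each bin weight to a multiple of $\varepsilon/p$ changes every score by at most $\varepsilon$. Theorem 3 therefore also holds for tables of integer points in a common unit, although the integers may be large.

Rounding also explains the first row of Table 1. Minimizing the empirical risk subject to $\|g\|\le K$ is a convex problem, and the solution generalizes by the usual Rademacher bound. Sweep each variable, and update its score only when it has drifted by more than $\varepsilon/p$. This costs at most $\varepsilon$ in risk and leaves at most $pK/\varepsilon$ thresholds.

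With two variables and noiseless labels, no assumption is needed. The rule $f_1(x_1)>-f_2(x_2)$ compares at most $k+2$ values. Replacing them by their ranks gives, after shifting and scaling, an equivalent system with margin 1 and norm $O(k^2)$. Three is thus the least number of variables for which distribution-free learning is hard.

## 4 Hard Instances

Theorem 4 follows from a gap in the number of thresholds that persists when some errors are allowed.

**Proposition 8.** *For every $\delta\in(0,1)$, a deterministic polynomial-time reduction maps a 3-CNF formula to an integer $M$ and an explicit distribution on $[M]^3\times\{-1,1\}$. The integer $M$ is at least the size of the formula and at most polynomial in it, and the following hold.*

*(a) If the formula is satisfiable, some $f$ with integer weights, at most $M^\delta$ thresholds and $\|f\|\le M$ satisfies $Yf(X)\ge1$ on the support.*

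*(b) Otherwise, every scoring system with fewer than $M^{1-\delta}$ thresholds has error at least $M^{-\delta}$.*

*Proof of Theorem 4.* Apply Proposition 8 with $\delta'=\delta/(2c+2)$. The distribution has $\kappa\le M$. Run the learner, with a time limit, for $K=M$, $k=\lfloor M^{\delta'}\rfloor$ and $\varepsilon=1/\lceil4M^{\delta'}\rceil$. Accept if its output has fewer than $M^{1-\delta'}$ thresholds and error below $M^{-\delta'}$. Both conditions can be checked directly.

An unsatisfiable formula is never accepted. For a large satisfiable formula the output has $O(M^{1-2\delta'})$ thresholds, and Markov's inequality gives acceptance with probability at least $3/4$. □

### 4.1 A Linear System with a Sparsity Gap

We use the linear version, due to Cheraghchi, of the expanders of Guruswami, Umans and Vadhan [13].

**Lemma 9.** (Theorem 12 and Lemma 8 of [8]). *Fix $\alpha\in(0,1)$. Given $n$, $2\le s\le2^n$ and $\beta\in(0,1)$, there is an explicit list $\mathcal H_0$ of linear maps $\mathbb F_2^n\to\mathbb F_2^b$ with*
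$$|\mathcal H_0|\le\big(O(n\log s/\beta)\big)^{1+1/\alpha},\qquad 2^b\le|\mathcal H_0|\,s^{1+\alpha},$$
*such that, for every $S\subseteq\mathbb F_2^n$ with $|S|\le s$, the average of $|h(S)|$ over $h\in\mathcal H_0$ is at least $(1-\beta)|S|$.*

Pad the formula so that it has $n$ variables and at most $n$ clauses, where $n$ is a sufficiently large power of two. Apply Lemma 9 with $\beta=n^{-5}$ and $s=4r$, where $r$ is a fixed power of $n$ chosen below. Form $\mathcal H$ by adding to $\mathcal H_0$ the $n$ coordinate maps and, for each clause, the projection onto its variables. These maps are padded with zeros to $b$ bits.

A *view* is a pair $(I,h)$ with $I\subseteq[n]$ a dyadic interval and $h\in\mathcal H$. Its value at an assignment $x$ is $h(x_I)$, where $x_I$ is $x$ with the coordinates outside $I$ set to zero. The number $q$ of views is $n^{O(1/\alpha)}$, with an exponent independent of $r$. We can therefore choose $r$ so that $r^\alpha\ge\max\{q,n^5\}$.

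Let $J$ be a set of at most five views. A tuple of values for $J$ is *legal* if some assignment produces it and it gives a satisfying value to every clause projection that occurs in $J$ with the interval $[n]$. Legality is decidable by linear algebra. Introduce an unknown $z_{J,y}$ for each legal tuple $y$, with the constraints
$$z_{J,y}\ge0,\qquad z_{J',y'}=\sum_{y:\ y|_{J'}=y'}z_{J,y}\quad(J'\subsetneq J). \tag{4.1}$$
The single unknown with $J=\emptyset$ is the *input*. The unknowns with $|J|=1$ are the *outputs*, and there are at most $d=q2^b$ of them. Expansion implies $d\ge r$. Put
$$\lambda=2^{b+1}/\beta,\qquad\gamma=\beta2^{-5b}/10.$$

**Lemma 10.** *(a) If the formula is satisfiable, (4.1) has a 0-1 solution with input 1 and exactly $q$ nonzero outputs.*

*(b) Otherwise, every real vector with input 1 that violates each constraint by at most $\gamma$ has more than $r$ outputs of value at least $1/\lambda$.*

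For (a), take the indicators of the tuples produced by a satisfying assignment. Part (b) is proved in the Appendix.

Using unknowns for partial sums and one unknown $o$ that stands for zero, rewrite (4.1) as *ternary inequalities* $z_u+z_v\ge z_w$ or $z_u+z_v\le z_w$. Let $G=d^{O(1)}$ bound the number of unknowns and inequalities, and put $Z=G/\gamma$. If $z_o=0$ and each ternary inequality holds up to an additive 1, then each constraint of (4.1) holds up to $G$. When the input is at least $Z$, Lemma 10(b) then applies after division by the input.

### 4.2 Three Variables

*Proof of Proposition 8.* We compose the system with itself along a tree, and then encode its inequalities as labelled examples.

*The tree.* The tree has depth $D=\lceil1/\alpha\rceil$. Each node has an unknown called its *mass*, and $o$ is shared by all nodes.

- A node of depth less than $D$ owns a copy of the ternary system whose input is its mass. It has one child for each output, and that output is the child's mass.
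- A leaf with mass $u$ owns a twin unknown $u'$ and the inequality $z_{u'}+z_o\le z_o$.
- The root also owns unknowns $v_0,\dots,v_L$, where $v_L$ is its mass, and the inequalities $z_{v_t}+z_{v_t}\le z_{v_{t+1}}$ for $1\le t<L$. Here $L$ is least with $2^{L-1}\ge Z\lambda^D$.

*The examples.* The first variable ranges over all unknowns, ordered so that each leaf mass is next to its twin. The second ranges over the unknowns and two symbols $\oplus,\ominus$. The third ranges over names of comparisons.

A *comparison* $(u,v)\succ(u',v')$ has its own name $\chi$. It consists of the positive example $(u,v,\chi)$ and the negative example $(u',v',\chi)$. A scoring system $g=g_1+g_2+g_3$ that classifies both correctly satisfies
$$g_1(u)+g_2(v)>g_1(u')+g_2(v'). \tag{4.2}$$
The comparisons are listed in Table 2. Their names are ordered so that those with $\oplus$ on the left come first.

| Purpose | Comparisons |
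|---|---|
| $z_u+z_v\ge z_w$ | $(u,v)\succ(w,\ominus)$ and $(v,\oplus)\succ(o,v)$ |
| $z_u+z_v\le z_w$ | $(w,\oplus)\succ(u,v)$ and $(o,v)\succ(v,\ominus)$ |
| Scale, at the root | $(o,\oplus)\succ(o,\ominus)$, $(v_0,\ominus)\succ(o,\oplus)$ and $(v_1,\ominus)\succ(v_0,\oplus)$ |

Table 2: The encoding of the inequalities.

Each node owns at most $\Gamma=O(G+L)$ examples and unknowns. To sample, choose uniformly a depth in $\{0,\dots,D\}$, then a node at that depth, and then one of its examples.

*Satisfiable formulas.* Set $z_{v_t}=6\cdot2^t$, and set $o$ and all twins to zero. At each internal node use the solution of Lemma 10(a), multiplied by the mass. At most $2q^D$ nodes have nonzero mass.

Put $f_1(u)=f_2(u)=z_u$, $f_2(\oplus)=2$ and $f_2(\ominus)=-2$. Every inequality (4.2) then holds with a gap of at least 2. For a comparison $\chi$ with left side $(u,v)$, put $f_3(\chi)=1-f_1(u)-f_2(v)$. This gives $Yf(X)\ge1$ on all examples.

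At nodes of zero mass all unknowns vanish, and $f_3$ equals $-1$ or $1$ according to whether the left side contains $\oplus$. Each $f_j$ thus differs in $O(\Gamma q^D)$ places from a function with at most one threshold. So $f$ has $O(\Gamma q^D)$ thresholds and norm $O(\Gamma q^D2^L)$.

*Unsatisfiable formulas.* Let $g$ have error below
$$\varepsilon_1=\frac{(r/(2d))^D}{(D+1)\Gamma}.$$
Call a node *spoiled* if $g$ misclassifies one of its examples. An example at depth $i$ has probability at least $1/((D+1)d^i\Gamma)$. Hence fewer than $(r/2)^i$ nodes at depth $i$ are spoiled. In particular, the root is not spoiled.

It follows that $\Delta=g_2(\oplus)-g_2(\ominus)>0$. Define $z_u=(g_1(u)-g_1(o))/\Delta$. Adding the two comparisons in each of the first two rows of Table 2 shows that, at an unspoiled node, every ternary inequality is violated by less than 1. At the root we get $z_{v_1}>2$ and $z_{v_{t+1}}-1>2(z_{v_t}-1)$. Its mass therefore exceeds $2^{L-1}\ge Z\lambda^D$.

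Call a node at depth $i$ *live* if it is unspoiled and has mass at least $Z\lambda^{D-i}$. By Lemma 10(b), a live internal node has more than $r$ children whose mass meets the next such bound. The numbers $n_i$ of live nodes thus satisfy
$$n_0=1,\qquad n_i\ge rn_{i-1}-(r/2)^i,$$
and so $n_i\ge(r/2)^i$. A live leaf has mass at least 1, while its twin has value below 1. The function $g_1$ must have a threshold between these adjacent values. Hence $g$ has at least $(r/2)^D$ thresholds.

*Parameters.* The constants in the following exponents are absolute. The choice of $r$ gives $d,\lambda\le r^{1+O(\alpha)}$ and $G,Z,\Gamma\le r^{O(1)}$. Put $M_0=r^D$, so that $r\le M_0^\alpha$ and $q^D\le M_0^\alpha$.

The number of values of each variable and the norm of $f$ are at most $M_0^{1+O(\alpha)}$. Let $M\ge M_0$ be an integer bound of this form. The number of thresholds of $f$ and $1/\varepsilon_1$ are at most $M_0^{O(\alpha)}$, whereas $(r/2)^D\ge M_0^{1-\alpha}$. A sufficiently small $\alpha$ gives (a) and (b). For fixed $\alpha$, the construction takes polynomial time. □

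## 5 Conclusions

Bins and weights can be learned together in polynomial time, with no margin and no bound on the weights, when the pairwise dependence is polynomially bounded. Unless NP = RP, the number of bins must grow almost linearly with that dependence. The same holds for the norm, so a dependence on it of the kind found in [21] is unavoidable for efficient distribution-free learners of scoring systems.

The hardness comes from insisting on a table of points. With three variables and noiseless labels, a majority vote in each cell of a quantile grid with $O(k/\varepsilon)$ bins per variable achieves error $\varepsilon$ in polynomial time. An accurate predictor can thus be easy to find, and a small perfect scoring system can exist, while accurate scoring systems of polynomial size are hard to find.

The polynomial in Theorem 3 is large, so the theorem does not yet yield tables of clinical size. Reducing it remains open, as does distribution-free learning by unrestricted predictors when the number of variables grows.

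## Appendix

*Proof of Lemma 10(b).* Suppose that at most $r$ outputs are at least $1/\lambda$. We construct a satisfying assignment.

Let $\nu_J$ be the positive part of $(z_{J,y})_y$, normalized to a probability distribution. Taking the positive part moves the vector by at most $\beta/10$ in $\ell_1$, and normalizing moves it by at most $\beta/5$. Hence, for $J'\subseteq J$, the marginal of $\nu_J$ is within $\beta$ of $\nu_{J'}$ in $\ell_1$. Passing between $J$ and $J'$ therefore changes the probability of an event on $J'$ by at most $\beta$.

We identify a view with its random value. For a view $v$, let $T_v$ be the set of values whose output is at least $1/\lambda$. Then $|T_v|\le r$, and $\nu_{\{v\}}$ puts mass at most $2\cdot2^b/\lambda=\beta$ outside $T_v$.

We claim that for every dyadic interval $I$ of length $2^t$ there are a view $W$ and a map $F:\mathbb F_2^b\to\mathbb F_2^n$ such that, for all $h\in\mathcal H$,
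$$\nu_{\{W,(I,h)\}}\big[(I,h)\ne h(F(W))\big]\le e_t:=4\beta(8^t-1). \tag{A.1}$$
For $I=\{i\}$, take the view given by the $i$-th coordinate map. On legal tuples it determines $x_I$, so the error is zero.

Now let $I$ have halves $I_0,I_1$ that satisfy the claim with $(W_0,F_0)$ and $(W_1,F_1)$. Put $\hat x=F_0(W_0)+F_1(W_1)$. By linearity, legal tuples satisfy $(I,h)=(I_0,h)+(I_1,h)$. Passing through the set of these three views together with $W_0,W_1$ gives
$$\nu_{\{W_0,W_1,(I,h)\}}\big[(I,h)\ne h(\hat x)\big]\le e':=2e_t+3\beta. \tag{A.2}$$
Consequently, under $\nu_{\{W_0,W_1\}}$, the event $h(\hat x)\notin T_{(I,h)}$ has probability at most $e'+3\beta$.

Let $S$ be the set of $x$ with $h(x)\in T_{(I,h)}$ for at least half of the maps $h\in\mathcal H_0$. Markov's inequality gives $\Pr[\hat x\notin S]\le2e'+6\beta$. Also $|S|<4r$. Otherwise a subset of $S$ of size $4r$ would have average image size at most $r+2r$, contrary to Lemma 9.

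Put $\pi(x)=\Pr[\hat x=x]\,\mathbb 1_S(x)$. For each $h$,
$$\sum_y\ \max_{x:\,h(x)=y}\pi(x)=\int_0^\infty\big|h(\{\pi>u\})\big|\,du.$$
By Lemma 9, the average of the right side over $\mathcal H_0$ is at least $(1-\beta)\Pr[\hat x\in S]$. Choose $h^*$ attaining at least this average, and let $F(y)$ be a preimage of $y$ under $h^*$ that maximizes $\pi$ (arbitrary if there is no preimage). Then
$$\Pr\big[F(h^*(\hat x))\ne\hat x\big]\le2e'+7\beta.$$

Set $W=(I,h^*)$, and fix $h\in\mathcal H$. On the set $\{W_0,W_1,W,(I,h)\}$, the three events
$$F(h^*(\hat x))\ne\hat x,\qquad W\ne h^*(\hat x),\qquad (I,h)\ne h(\hat x)$$
have probabilities at most $2e'+8\beta$, $e'+\beta$ and $e'+\beta$, the last two by (A.2). Outside them, $(I,h)=h(F(W))$. Passing to $\{W,(I,h)\}$ bounds the error by $4e'+11\beta=8e_t+23\beta\le e_{t+1}$. This proves the claim.

Apply (A.1) to $I=[n]$ and the clause projections, whose legal values are satisfying. Under $\nu_{\{W\}}$, the assignment $F(W)$ violates any given clause with probability at most $4\beta n^3$. There are at most $n$ clauses and $4\beta n^4<1$, so some value of $F(W)$ satisfies them all. □
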